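# What a Centralized Exploration Policy Is Worth in Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based methods for Dec-POMDPs fit a centralized model to episodes in which the state is recorded. The policy that collects these episodes can be *centralized*, reading the state as it acts, or *decentralized*, like the policy that will be deployed. We ask whether this choice changes the sample complexity, and determine its effect on the horizon dependence exactly. Consider tabular Dec-POMDPs of a fixed, sufficiently large size, with total reward at most one and horizon $H$. With centralized exploration, the number of episodes needed to learn a near-optimal decentralized policy is bounded independently of $H$. With decentralized exploration it is
$$\Theta\left(\frac{\log H}{\log\log\log H}\right),$$
although every state is revealed after the episode. The lower bound holds for two agents whose observations jointly determine the state, with a single unknown parameter. The triple logarithm comes from the law of the iterated logarithm.

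## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams that share a reward and act on private observations. Finite-horizon planning in them is NEXP-complete [2]. Nevertheless, Zhang, Lu, Garg and Foerster [15] showed that polynomially many samples suffice when the state is available during training.

Their paper contains two algorithms. MARCO collects data with an exploration policy that takes the central state as input. Adapted R-MAX, for which the polynomial bound is proved, collects data with decentralized policies and uses the state only to update its model. These designs ask different things of a training system. The second needs a log of the states. The first must deliver the state to every agent at every step.

Does delivering the state save any samples? One might expect not. The final policy is decentralized, so a decentralized explorer can visit whatever that policy visits. Indeed, [15] lists as a limitation that a centralized explorer may spend samples where the agents cannot go. We show that this reasoning fails: decentralized agents may have to know a transition probability accurately in order to keep sampling it.

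**Summary of contributions.**

1. We construct a two-agent environment of constant size in which every learner that explores with decentralized policies needs $\Omega(\log H/\log\log\log H)$ episodes. The joint observation determines the state, so the cost is due to decentralization alone.
2. We give a decentralized exploration algorithm with the same dependence on $H$, for every tabular Dec-POMDP and any number of agents. Its other dependencies are polynomial.
3. We complete the separation by showing that centralized exploration policies of MARCO's form learn a model accurate for all policies, from a number of episodes independent of $H$.

## 2 Related Work

**Horizon dependence in single-agent RL.** Jiang and Agarwal [9] asked whether long horizons make learning harder when the total reward is at most one. For tabular MDPs, Li, Wang and Yang [11] removed all dependence on $H$, and Zhang, Ji and Du [16] did so with polynomial dependence on the size. Zhou et al. [18] obtained regret $\tilde O(\sqrt{SAK}+S^8A^3)$. Our lower bound shows that this fails once two agents explore on their own observations. Algorithm 1 follows the initial sampling stage of [16], including its clipped model and its use of multiplicative stability. What we add there is a guarantee for all history-dependent policies.

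**States revealed in hindsight.** The bounds of [15] for Dec-POMDPs and of Lee et al. [10] for POMDPs are polynomial in $H$. For the special case of latent MDPs, Zhou, Wang and Du [17] obtain polylogarithmic dependence. Lee et al. note that their lower bound, which concerns the numbers of states and observations, is the same whether states are revealed immediately or afterwards. We know of no earlier minimax separation of the two protocols in the tabular setting.

**Finite-state verifiers and sequential tests.** Feige and Shamir [7] showed that a finite-state verifier can store a Turing machine's tape with two provers. We borrow this idea, but need a different protocol, because a cheat that succeeds with constant probability can be retried in the next episode. Our protocol also hides *when* the computation takes place. It uses a quadratic manipulation-detection code in the style of [3] and an adaptive form of Witsenhausen's tensorization [14]. Iterated-logarithm tests are due to Farrell [5] and Darling and Robbins [4]. The backtracking in Algorithm 2 follows noisy search [6].

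## 3 Background

### 3.1 Dec-POMDPs

A Dec-POMDP has a finite state set $S$, a start state $s_0$ and a finite joint-action set $\mathbf A$. We write $e=(s,\mathbf a)$ for a state-action pair and $d=|S||\mathbf A|$ for the number of pairs. The next-state distributions $P_e$ are unknown and do not depend on time.

Each agent observes a known function of the state. Random observations can be absorbed into the state. Rewards are known and nonnegative, and sum to at most one in every episode.

After each transition the episode ends with probability $1-\gamma$, so its mean length is $H=1/(1-\gamma)$. The value $J(\pi)$ is the expected total reward, which equals the usual discounted return. We write $N_e$ for the number of times an episode executes $e$.

### 3.2 Centralized and Decentralized Exploration

A joint policy is *decentralized* if each agent's action depends only on its own action-observation history. Before each episode the learner chooses a policy, using all earlier data. After the episode it sees every state and action. At the end it outputs a decentralized policy.

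Under *decentralized exploration*, the policies used in training must also be decentralized. Under *centralized exploration*, they may depend on the states visited so far. We take policies to be deterministic and let the learner randomize. This covers stochastic policies and shared randomness.

A model $\hat P$ is *$\epsilon$-accurate* for a policy class $\Pi$ if, for every $\pi\in\Pi$, the episode distributions under $P$ and $\hat P$ are within total variation $\epsilon$. Planning in $\hat P$, with the return clipped at one, then gives a $2\epsilon$-optimal policy in $\Pi$.

## 4 Methods

Both algorithms return the empirical model of all their data. They aim to sample each pair in proportion to how often a policy can use it. Set $p=\epsilon/(2d)$. The remaining parameters are given in the appendix.

**Definition 4.1 (Demand).** Given a class $\Pi$ and a model $Q$, the demand $\mu_e(Q)$ is the largest integer $\mu$ such that $\Pr_Q^\pi[N_e\ge\mu]\ge p$ for some $\pi\in\Pi$. Fix one such policy $\pi_{Q,e}$.

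By Markov's inequality, $\mu_e(Q)\le H/p$.

### 4.1 Model Learning with Centralized Exploration

An *edge* $(e,s')$ becomes *known* when it is seen for the $k$-th time. It then receives the weight $k/\nu$, where $\nu$ is the number of samples of $e$ at that moment.

**Algorithm 1.** Repeat the following phase until a phase ends with no new known edge.

1. Let $\tilde P_e$ be proportional to the weights of the known edges of $e$, or a self-loop if there are none.
2. For each $e$, compute a stationary policy $\rho_e:S\to\mathbf A$ that maximizes $\mathbb E N_e$ in $\tilde P$.
3. Run each $\rho_e$ for $K_1$ episodes.

As in MARCO, the exploration policies are computed inside the model, and each agent maps the state to its own action.

### 4.2 Model Learning with Decentralized Exploration

Here $\Pi$ is the class of decentralized policies. Doubling a sample count in each round would take order $\log H$ rounds. We aim to multiply it by $L=2^\ell$, the largest power of two not exceeding $\max\{2,\tfrac12\ln\ln H\}$.

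A *budget* is a vector $m$ of nonnegative integers indexed by pairs. An episode *leaves $m$ through $e$* if $e$ is the first pair whose count exceeds its budget. Define
$$h^2(P_e,Q_e)=\sum_{s'}\Big(\sqrt{P_e(s')}-\sqrt{Q_e(s')}\Big)^2,\qquad \Delta_m(P,Q)^2=\sum_e m_e\,h^2(P_e,Q_e).$$
The distance $\Delta_m$ satisfies the triangle inequality.

A *certificate* for $e$ is a level $i\ge0$ together with a decentralized policy, which is claimed to achieve $N_e\ge 2^i-1$ reasonably often. Each pair has a stack of certificates, initially holding one of level 0.

**Algorithm 2.** Repeat the following round $T$ times.

1. Let $(i_e,\rho_e)$ be the top certificate for $e$, and set $m_e=2^{i_e+1}-2$. Run each $\rho_e$ for $K_2$ episodes. Pop every certificate that yields fewer than $B_2m_e$ samples of its pair. If any is popped, end the round.
2. Let $\tilde P_e$ be the empirical distribution of the first $B_2m_e$ of these samples (arbitrary if $m_e=0$). Set $\mathcal C=\{Q:\Delta_m(Q,\tilde P)\le p_2/8\}$.
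3. Call $(Q,f)$ a *candidate* for $e$ if $Q\in\mathcal C$ and, in $Q$, the policy $\pi_{Q,f}$ leaves $m$ through $e$ with probability at least $p_2$. Call it *flat* if also $\Pr_Q^{\pi_{Q,f}}[m_e<N_e\le Lm_e]\le\zeta$. For each $e$ with a candidate, choose one, flat if possible, and run its policy for $K_2$ episodes.
4. For each $e$, test every policy run in step 3 at the levels $i\in\{i_e+1,i_e+\ell\}$ with $i\le I$. It passes if $N_e\ge2^i-1$ in at least $2p_3K_2$ of its episodes. Push a passing certificate of highest level, if there is one.

Flatness lets the algorithm use a model for $L$ times longer than its accuracy would otherwise justify.

## 5 Sample Complexity in Tabular Dec-POMDPs

Let $0<\epsilon<1$ and $H\ge100$.

**Theorem 5.1 (Centralized exploration).** Algorithm 1 uses $\mathrm{poly}(d,1/\epsilon)$ episodes. With probability at least $0.8$, its model is $\epsilon$-accurate for all policies.

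**Theorem 5.2 (Decentralized exploration).** Algorithm 2 uses
$$\mathrm{poly}(d,1/\epsilon)\cdot\frac{\ln H}{\ln\ln\ln H}$$
episodes. With probability at least $0.8$, its model is $\epsilon$-accurate for all decentralized policies.

**Theorem 5.3 (Lower bound).** There are absolute constants $d_0$ and $C$ such that, for every sufficiently large $H$, there is a family $(D_\theta)_{\theta\in[0,1]}$ of two-agent Dec-POMDPs with the following properties.

1. They have $d_0$ state-action pairs and common rewards and observation functions. The joint observation determines the state.
2. Each $D_\theta$ has a decentralized policy of value at least $0.9$.
3. If $\theta$ is uniform, the output $\hat\pi$ of any learner that uses $K$ episodes of decentralized exploration satisfies
$$\mathbb E\,J(\hat\pi)\le C(K+1)\frac{\ln\ln\ln H}{\ln H}.$$

**Corollary 5.4.** Fix $d\ge d_0$ and $\epsilon\le1/2$. Over Dec-POMDPs with at most $d$ pairs, the minimax number of episodes needed to find an $\epsilon$-optimal decentralized policy with probability $0.8$ is $O(1)$ under centralized exploration. Under decentralized exploration it is $\Theta(\ln H/\ln\ln\ln H)$.

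The lower bound in the corollary follows because a successful learner has $\mathbb E J(\hat\pi)\ge0.8\cdot0.4$ on $(D_\theta)$. The theorems are proved in the appendix.

## 6 The Hard Environment

Let $M=\lfloor H^{1/17}\rfloor$. The unknown $\theta$ is the bias of a coin. The agents announce a guess, and the environment keeps flipping the coin while the flips agree with it. The reward arrives after about $M$ flips. The environment has too little memory to perform this test, so it stores its work with the agents.

**The test.** Let $\langle n\rangle$ be the number of binary digits of $n$, and set
$$b(n)=1+\sqrt{2n\,\big(2+\langle\langle n\rangle\rangle\big)}.$$
Fix a one-tape Turing machine that reads its input $w\in\{0,1\}^*$ as the guess $\hat\theta=0.w$. It idles in a *waiting* state until it is handed a bit. After the $n$-th bit it leaves that state and checks whether $|Y_n-n\hat\theta|\le b(n)$, where $Y_n$ is the number of ones so far. If so, it returns to waiting within $\mathrm{poly}(|w|+\langle n\rangle)$ moves. Otherwise it never returns.

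Write a configuration as a word over a finite alphabet $\Gamma$, with the control state attached to the scanned cell and an end marker. Pad the word with one blank on each side at every move. Then letter $i$ of the next word is a function of letters $i-2,i-1,i$ of the current word and of the bit handed over, if any.

**Sharing.** Fix a prime $q\ge83$ with $q>|\Gamma|$. A *sharing* of a message $x\in\mathbb F_q^*$ is a pair $(U,V)$ with
$$U+V=(z,xz^2),$$
where $U\in\mathbb F_q^2$ and the *seed* $z\in\mathbb F_q^*$ are uniform and independent. A point $(y_1,y_2)$ with $y_1\neq0$ *decodes* to $y_2/y_1^2$. We represent letters, and the two flags *more* and *last*, by elements of $\mathbb F_q^*$.

**Laps.** A step consists of a joint action followed by observations. Steps are grouped into laps. Each step is independently flagged *last* in its lap with probability $M^{-11}$, and *more* otherwise.

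Each agent observes the flag and one symbol of $\mathbb F_q^2$ on each of two *tracks*. Its action is an *answer* in $\mathbb F_q^2$ for each track. Agent 1 also outputs a digit in $\{0,1,\#\}$.

The agents are meant to repeat the previous lap. An agent *errs on lap $t$* if, for some step number $i$ that occurs in both laps $t$ and $t+1$, its answers in step $i$ of lap $t+1$ differ from its symbols in step $i$ of lap $t$.

At the start of each lap, the environment secretly and uniformly chooses a *check track* and a *checked agent*. The other track is the *data track*.

**The check track.** Suppose agent 2 is checked in lap $t$; the other case is symmetric. The environment draws a uniform $u_0\in\mathbb F_q^2$ and keeps it. In step $i$ it shows agent 1 a fresh uniform $u_i$. It shows agent 2 a symbol $v_i$ such that $(u_{i-1},v_i)$ is a sharing of the flag of step $i$.

In lap $t+1$, let $u_i',v_i'$ be the answers on this track, and put $u_0'=u_0$. For $i=1,2,\dots$ the environment decodes $u'_{i-1}+v'_i$. It continues on *more* and stops on *last*. On anything else it stops and raises an *alarm on lap $t$*. If nobody errs on lap $t$, there is no such alarm.

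**The run.** The machine starts in an unannounced lap $t_0$, which is geometric with mean $M^4$. In every step the data track carries a sharing of one letter. That letter is blank outside the run and after the end marker.

- In lap $t_0$, the environment writes the initial configuration. The input $w$ consists of agent 1's digits in that lap up to the first $\#$.
- In each later lap of the run, it decodes the previous word from the summed answers on the previous lap's data track, and writes the next word.
- Each lap after $t_0$ independently begins with a *tick* with probability $M^{-3}$. If a tick occurs during the run and the last word written contains the waiting state, the coin is flipped and the result is handed to the machine.
- After each flip, reward 1 is paid with probability $1/M$.

The run ends permanently when the reward is paid, a tick finds no waiting state, or an alarm is raised on a lap $t\ge t_0$. It also ends if a letter fails to decode or a lap ends before the end marker is written. Laps and checks continue outside the run.

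**The state.** These rules need a finite memory, independent of $H$ and $\theta$. We include in it the current symbols and the result of the current flip, if any. In every step the environment also shares this memory, over a sufficiently large prime field, and shows one share to each agent. These extra shares need not be repeated.

The state consists of the memory and these two shares, so the joint observation determines it. The coin flip is the only transition that depends on $\theta$.

**Intuition.** After $n$ flips, the learner's guess is off by about $n^{-1/2}$. The test rejects such a guess after about $n\log\log n$ flips. Each episode therefore multiplies the data by about $\log\log H$ at most. A well-timed cheat could disable the test, but neither agent can tell when the run starts, and agents that cheat often are soon caught.

## 7 Conclusion and Future Work

Access to the state while exploring has a statistical value that access in hindsight cannot replace. It removes the horizon from the sample complexity of Dec-POMDPs, and without it the dependence is exactly $\log H/\log\log\log H$. The separation comes from the explorer's ability to behave in ways the deployed agents cannot.

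The results have two limitations. The constant $d_0$ and the polynomial factors are large and have not been optimized. Also, Algorithm 2 searches over models and policies and is not computationally efficient. The optimal joint dependence on $d$, $\epsilon$ and $H$ remains open. So does the exact rate for a single partially observing agent, where Theorem 5.2 applies but our construction does not.

## A Theoretical Results

### A.1 Notation

Throughout, $C$ is a sufficiently large absolute constant. Give each pair $e$ an infinite list of independent draws from $P_e$, and let the $n$-th execution of $e$ read the $n$-th entry.

For one episode of a fixed policy, call an event *$m$-local* if it is determined by the episode length and the first $m_e$ entries of each list. Leaving $m$ through a given pair is $m$-local. So is every event of the episode that implies $N\le m$, meaning $N_e\le m_e$ for all $e$.

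### A.2 Basic Lemmas

**Lemma A.1 (Local events).** The probabilities of an $m$-local event under $P$ and $Q$ differ by at most $\Delta_m(P,Q)$, and by at most $\sum_em_e\mathrm{TV}(P_e,Q_e)$.

*Proof.* Both $h^2$ and TV are subadditive over product measures, and $\mathrm{TV}\le h$. ∎

**Lemma A.2 (Estimation).** Let $\hat P_e^n$ be the empirical distribution of the first $n$ entries of a list. Then $\mathbb E h^2(\hat P^n_e,P_e)\le d/n$, and
$$\Pr\Big[\sup_{n'\ge n}h^2(\hat P^{n'}_e,P_e)>x\Big]\le \frac{d}{nx}.$$

*Proof.* The quantity $h^2$ is at most the $\chi^2$ divergence, whose mean is at most $|S|/n$. The empirical distributions form a reverse martingale and $h^2(\cdot,P_e)$ is convex, so Doob's maximal inequality gives the second claim. ∎

**Lemma A.3 (Enough samples).** Let $B=\lceil40d^3/\epsilon^2\rceil$. With probability at least $0.9$, whenever the data contain at least $B\mu_e(P)$ samples of every $e$, the empirical model is $\epsilon$-accurate for $\Pi$.

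*Proof.* Write $\mu=\mu(P)$. Apply Lemma A.2 to each $e$ with $\mu_e\ge1$, taking $n=B\mu_e$ and $x=\epsilon^2/(4d\mu_e)$. With probability $0.9$, every such empirical model has $\Delta_\mu(\hat P,P)\le\epsilon/2$. For $\pi\in\Pi$ and any event $X$,
$$\Pr\nolimits_P^\pi[X]\le\Pr\nolimits_P^\pi[X,\ N\le\mu]+dp\le\Pr\nolimits_{\hat P}^\pi[X]+\epsilon.\qquad∎$$

### A.3 Sample Complexity of Centralized Exploration

**Proof of Theorem 5.1.** Let $\Pi$ contain all policies. Set
$$k=\lceil Cd^3\rceil,\quad p_1=\frac p{2d},\quad B_1=B+\frac{5kd^2}p,\quad K_1=\Big\lceil\frac{64B_1}{p_1^2}\Big\rceil.$$
There are at most $d^2+1$ phases, so the number of episodes is polynomial.

For an edge of positive probability, the position $\nu$ of its $k$-th occurrence in the list is a sum of $k$ geometric variables. By a Chernoff bound, with probability $0.95$ every $k/\nu$ is within a factor $\exp(1/(12d))$ of the edge's probability. Assume this holds.

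*The policies are nearly optimal in a clipped model.* Fix a phase. Let $P'_e$ be $P_e$ conditioned on the known edges, or a self-loop if there are none. The entries of $P'$ and $\tilde P$ agree within a factor $\exp(1/(6d))$.

For a stationary policy, the expected state counts are $H$ times the stationary distribution of the chain that restarts at $s_0$ when the episode ends. This chain is irreducible on its reachable states. The Markov chain tree theorem [1] says that the stationary probability of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the product of their transition probabilities. Expected counts under $P'$ and $\tilde P$ therefore agree within a factor $\exp(1/3)$, as in [13]. Since $\exp(2/3)<2$, the policy $\rho_e$ achieves at least half of $u_e=\max_\pi\mathbb E^\pi_{P'}N_e$.

By the Markov property, $u_e=\alpha_e\beta_e$. Here $\alpha_e$ is the largest probability of executing $e$, and $\beta_e$ is the largest expected count starting with an execution of $e$. So, when $\alpha_e>0$, the policy $\rho_e$ achieves at least half of each factor.

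*The phase meets a sufficient budget.* Put $m_e=\lfloor u_e/p_1\rfloor$ if $\alpha_e\ge p_1$, and $m_e=0$ otherwise. In $P'$, every policy leaves $m$ with probability at most $dp_1=p/2$.

Suppose $m_e\ge1$. Under $\rho_e$ in $P'$, the count $N_e$ is geometric given $N_e\ge1$. A geometric variable is at least half its mean with probability at least $1/2$. Hence $N_e\ge u_e/4\ge p_1m_e/4$ with probability at least $p_1/4$.

Couple each real episode with an episode of $P'$, so that they coincide unless the real one uses an unknown edge. By a Chernoff bound, with probability $0.95$, in every phase and for every such $e$, at least $K_1p_1/8$ of the coupled episodes of $\rho_e$ have $N_e\ge p_1m_e/4$.

In the last phase, fewer than $kd^2$ episodes use an unknown edge. The final sample counts thus satisfy
$$n_e\ge(K_1p_1/8-kd^2)\,p_1m_e/4\ge B_1m_e.$$

*The budget covers the demand.* An edge of $e$ that is still unknown has $\nu>n_e$, so its probability is at most $2k/n_e$. Therefore
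$$\sum_e m_e\mathrm{TV}(P_e,P_e')\le 2kd^2/B_1<p/2.$$
By Lemma A.1, every policy leaves $m$ with probability less than $p$ in $P$. So $\mu(P)\le m$, and Lemma A.3 applies. The failure probabilities sum to at most $0.2$. ∎

### A.4 Sample Complexity of Decentralized Exploration

Set
$$p_2=\frac pd,\qquad p_3=\frac{p_2}{16d},\qquad \zeta=\Big(\frac{p_2}8\Big)^2\exp(-L),\qquad \xi=\frac{p_2}{8d^2L},$$
$$B_2=\lceil Cd^3/p_2^2\rceil\ge B,\qquad K_2=\lceil CB_2/p_3\rceil,\qquad I=\lceil\log_2(1+H/p_3)\rceil,$$
$$W=1+d\big(1+\log_2(1/\xi)\big)+d\ell/\zeta,\qquad T=\lceil4d(W+I/\ell)\rceil.$$

The *strength* of a certificate $(i,\rho)$ for $e$ is $\Pr_P^\rho[N_e\ge2^i-1]$. It is *valid* if its strength is at least $p_3$. Valid certificates have level at most $I$, by Markov's inequality.

Call a round *sound* if all of the following hold:

- no valid certificate is popped;
- $P\in\mathcal C$, if step 2 is reached;
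- every tested certificate of strength at least $4p_3$ passes, and every invalid one fails.

Given the past, a round is sound with probability at least $1-1/(100d)$. The first and third conditions follow from Chernoff bounds, since $2B_2$ episodes with $N_e\ge m_e/2$ prevent a pop. For the second, Lemma A.2 applied to the round's fresh lists gives $\mathbb E\Delta_m(\tilde P,P)^2\le d^2/B_2$, and Markov's inequality applies.

**Definition A.4.** Write $m=2^{i+1}-2$. Level $i$ is *critical* for $e$ if at least one of the following holds:

- $i=0$;
- $\xi<mP_e(s')<1$ for some $s'$;
- $\Pr_P^{\pi_{P,f}}[m<N_e\le Lm]>\zeta$ for some $f$.

A push on top of level $i$ is *productive* if $i$ is critical for that pair or the new level is $i+\ell$.

Each pair has at most $W$ critical levels. Indeed, $m$ at least doubles with each level, so each $s'$ accounts for at most $1+\log_2(1/\xi)$ levels. Each value of $N_e$ lies in at most $\ell$ of the intervals $(m,Lm]$, so each $f$ accounts for at most $\ell/\zeta$ levels.

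**Lemma A.5 (Progress).** If a sound round reaches step 2 and $m_f<\mu_f(P)$ for some $f$, then it makes a productive push.

*Proof.* The policy $\pi_{P,f}$ leaves $m$ with probability at least $p$. So $(P,f)$ is a candidate for some $e$. Let $Q$ and $\pi$ be the model and policy chosen for $e$. We have $\Delta_m(P,Q)\le p_2/4$. By Lemma A.1, in $P$ the policy $\pi$ leaves $m$ through $e$ with probability at least $3p_2/4$.

If $i_e$ is critical, then $(i_e+1,\pi)$ passes for $e$, and we are done. Otherwise $(P,f)$ is flat, so the chosen candidate is flat too.

Call a pair $g$ critical if its top level is critical. Put $m'_g=m_g$ for critical pairs and $m'_g=Lm_g$ for the others. Let $G$ be the event that $\pi$ leaves $m$ through $e$ and $N\le m'$. This event is $m'$-local, and flatness gives $\Pr_Q[G]\le\zeta$. We claim that $\Pr_P[G]\le p_2/2$.

Let $P^\circ$ agree with $Q$ on critical pairs and with $P$ elsewhere. By Lemma A.1, $\Pr_P[G]\le\Pr_{P^\circ}[G]+p_2/4$.

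For a noncritical $g$, every outcome $s'$ is either *heavy*, with $m_gP_g(s')\ge1$, or *light*, with $m_gP_g(s')\le\xi$. The probability that a light outcome appears among the first $Lm_g$ entries of some noncritical list is at most $d^2L\xi=p_2/8$.

On heavy outcomes, $|\sqrt{P_g}-\sqrt{Q_g}|\le\Delta_m(P,Q)/\sqrt{m_g}\le\sqrt{P_g}/2$. This gives $(P_g-Q_g)^2/Q_g\le9(\sqrt{P_g}-\sqrt{Q_g})^2$. On all outcomes, $Q_g-2P_g\le2(\sqrt{P_g}-\sqrt{Q_g})^2$. Hence
$$\sum_{\rm heavy}\frac{P_g^2}{Q_g}=1+\sum_{\rm heavy}\frac{(P_g-Q_g)^2}{Q_g}+\sum_{\rm light}(Q_g-2P_g)\le1+9h^2(P_g,Q_g).$$
Apply Cauchy–Schwarz to the likelihood ratio of the lists, on the event that no light outcome appears:
$$\Pr\nolimits_{P^\circ}[G]\le \frac{p_2}8+\sqrt{\zeta\exp\big(9L\Delta_m(P,Q)^2\big)}\le \frac{p_2}4.$$
This proves the claim.

It follows that $\pi$ leaves $m'$ with probability at least $p_2/4$ in $P$. So some $g$ has $\Pr_P^\pi[N_g>m_g']\ge4p_3$. If $g$ is critical, then $(i_g+1,\pi)$ passes for $g$. Otherwise $i_g\ge1$ and $m_g'\ge2^{i_g+\ell}$, so $(i_g+\ell,\pi)$ passes. In both cases the push for $g$ is productive. ∎

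**Proof of Theorem 5.2.** By Markov's inequality, with probability $0.9$ at most $T/(10d)$ rounds are unsound. Every popped certificate was pushed or popped in an unsound round. A round makes at most $d$ pushes and $d$ pops, so there are at most $T/5$ pops.

Levels increase along each stack. The final stacks therefore hold at most $d(W+I/\ell)\le T/4$ productively pushed certificates, and there are at most $T/4+T/5$ productive pushes in all.

At most $T/10+T/5+(T/4+T/5)<T$ rounds are thus unsound, contain a pop, or contain a productive push. In any other round, Lemma A.5 gives $m\ge\mu(P)$, and step 1 collects at least $B\mu_e(P)$ samples of each $e$. Lemma A.3 gives accuracy with probability at least $0.8$.

The algorithm uses at most $2dK_2T$ episodes, which is at most $\mathrm{poly}(d,1/\epsilon)\cdot(\ell\exp(L)+\ln H/\ell)$. Finally, $\exp(L)=O(\sqrt{\ln H})$ and $\ell=\Theta(\ln\ln\ln H)$. ∎

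### A.5 The Lower Bound

Fix a decentralized policy and let the environment of Section 6 continue forever. An episode is a prefix of this process, of independent length.

**Lemma A.6 (One sharing).** Let $(U,V)$ be a sharing of $x$.

1. Each of $U$ and $V$ is uniform and independent of the seed.
2. For $\delta\ne0$ and any $x'\in\mathbb F_q^*$, at most two seeds make $U+V+\delta$ decode to $x'$.
3. For mean-zero functions $f,g$, we have $\mathbb E f(U)g(V)\le\frac18\|f\|_2\|g\|_2$.

*Proof.* The first claim is immediate. For the second, the seed must be a root of $x'(z+\delta_1)^2-xz^2-\delta_2$, which is a nonzero polynomial of degree at most two.

For the third, expand $f$ and $g$ in characters of $\mathbb F_q^2$. The best constant is the largest modulus of a nontrivial Fourier coefficient of the law of $(z,xz^2)$. A quadratic Gauss sum has modulus $\sqrt q$, so this is at most $(\sqrt q+1)/(q-1)\le1/8$. ∎

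The *schedule* consists of $\theta$, the flags, the secret choices, $t_0$, the ticks, and the sequences of coin outcomes and reward draws.

List all sharings in order as $(U_k,V_k)$, where $U_k$ is agent 1's share. A check sharing $(u_{i-1},v_i)$ is placed at the moment $u_{i-1}$ is drawn. The final $u_i$ of a lap counts as part of a sharing whose other share is discarded. Each message is then a function of the schedule and the earlier sharings.

**Lemma A.7 (Many sharings).** The following statements hold. They also hold for the later sharings, conditionally on the earlier ones.

1. Each agent's shares are independent and uniform, and are independent of the schedule and all seeds.
2. Condition on the schedule. If $X$ is determined by finitely many $U_k$ and $X'$ by finitely many $V_k$, then
$$\Pr[X\cap X']\le\Pr[X]\Pr[X']+\tfrac18\sqrt{\Pr[X]\Pr[X']}.$$

*Proof.* Given the schedule, all seeds and the earlier sharings, each of $U_k$ and $V_k$ is uniform. This proves the first claim.

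For the second, let $f_k=\Pr[X\mid U_{\le k}]-\Pr[X\mid U_{<k}]$, and define $g_k$ likewise from $X'$ and $V$. Given the first $k-1$ sharings, these are mean-zero functions of $U_k$ and $V_k$, and the $k$-th message is fixed. So $\mathbb Ef_kg_l=0$ for $k\ne l$, and $\mathbb Ef_kg_k\le\frac18\|f_k\|_2\|g_k\|_2$. Sum over $k$ and apply Cauchy–Schwarz, using $\sum_k\|f_k\|_2^2\le\Pr[X]$ and $\sum_k\|g_k\|_2^2\le\Pr[X']$. ∎

Let $\mathsf{Err}_t$ be the event that some agent errs on lap $t$, and $\mathsf{Alarm}_t$ the event of an alarm on lap $t$. Let $\mathcal F_t$ be generated by the sharings before lap $t$ and by the schedule, excluding the secret choices of laps $t,t+1,\dots$.

**Lemma A.8 (Errors raise alarms).** $\Pr[\mathsf{Alarm}_t\mid\mathcal F_t]\ge\frac1{128}\Pr[\mathsf{Err}_t\mid\mathcal F_t]$.

*Proof.* Condition on $\mathcal F_t$, and let $n$ be the smaller of the lengths of laps $t$ and $t+1$. For a given track, let $\tau_j$ be the first step $i\le n$ at which agent $j$ answers wrongly on that track, or $\infty$ if there is none. By Lemma A.7(1), the law of each $\tau_j$ is unaffected by the secret choices. Choose a track with $\max_j\Pr[\tau_j\le n]\ge\Pr[\mathsf{Err}_t]/4$.

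Let $i^*$ be the first index with $\max_j\Pr[\tau_j\le i^*]>1/4$, or $n$ if there is none. By symmetry, assume that agent 2 attains the maximum at $i^*$. Put $a=\Pr[\tau_2\le i^*]$. Then
$$a\ge\Pr[\mathsf{Err}_t]/16,\qquad \Pr[\tau_1<i^*]\le\min\{a,1/4\}.$$

With probability $1/4$, lap $t$ checks this track and agent 2. Condition on this, and on the secret choices of lap $t+1$.

If $\tau_2\le i^*\le\tau_1$, the check reaches step $i=\tau_2$ and decodes $u_{i-1}+v_i+\delta$, where $\delta=v_i'-v_i\neq0$. The pair $(\tau_2,\delta)$ depends only on agent 2's shares, so it is independent of the seeds. By Lemma A.6(2), the probability that $\tau_2\le i^*$ and this point decodes to a flag is at most $4a/(q-1)\le a/8$.

By Lemma A.7(2), $\Pr[\tau_2\le i^*,\ \tau_1<i^*]\le a/4+a/8$. So an alarm has conditional probability at least $a/2$. Removing the conditioning on the secret choices leaves at least $a/8$. ∎

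**Lemma A.9 (Early errors rarely pay).** Let $1\le m\le n/2$ and $n\le M^4$ be integers. The probability of an error on some lap in $[t_0,t_0+m)$, together with no alarm on any lap in $[t_0,t_0+n)$, is at most $262\sqrt{m/n}$.

*Proof.* Let $G_t$ be the event that $t\ge t_0$ and there is no alarm on laps $t_0,\dots,t-2$. Then $G_t\in\mathcal F_t$, and $G_t\cap\mathsf{Alarm}_t$ occurs for at most two values of $t$. By Lemma A.8, the number $Z$ of values of $t$ for which $G_t\cap\mathsf{Err}_t$ occurs has mean at most 256.

Put $k=\sqrt{n/m}$. Call $t$ *lucky* for an agent if that agent errs on some lap in $[t,t+m)$ but on at most $k$ laps in $[t,t+n)$. The event in the lemma implies that $Z>k$ or that $t_0$ is lucky for some agent.

An agent's lucky set is a function of its observations. By Lemma A.7(1), it is independent of $t_0$.

Divide the positive integers into blocks of length $n-m$. If $t_1$ is the first lucky value in a block, every lucky $t$ in that block has $[t,t+m)\subseteq[t_1,t_1+n)$. The latter interval contains at most $k$ of the agent's errors. So the block contains at most $km$ lucky values.

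The probabilities $\Pr[t_0=t]$ decrease in $t$. Their maximum is $M^{-4}$ on the first block, and on each later block it is at most their average on the preceding one. So $t_0$ is lucky for a given agent with probability at most
$$km\Big(M^{-4}+\frac1{n-m}\Big)\le\frac{3km}n.$$
The total is at most $256/k+6km/n=262\sqrt{m/n}$. ∎

**Lemma A.10 (One episode).** Suppose $\theta$ has density at most $1/\sigma$, where $\sigma\le1$. Let $F$ be the number of flips, $\Lambda=\ln\ln M$ and $r_0=\Lambda/\sigma^2$. Then
$$\mathbb E\ln\big(1+\min\{F,M\}/r_0\big)=O(1).$$

*Proof.* It suffices to show that $\Pr[F>y^4r_0]=O(y^{-1/2})$ whenever $y\ge C$ and $y^4r_0\le M$. Put
$$r=\lceil y^3r_0\rceil,\qquad m=2(r+1)M^3,\qquad n=\lfloor y^4r_0/2\rfloor M^3.$$
By Chebyshev's inequality, the following hold except with probability $O(1/y)$:

- the $m$ laps after $t_0$ contain at least $r+1$ ticks;
- the $n$ laps after $t_0$ contain at most $y^4r_0$ ticks;
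- $|Y_r-r\theta|\le\sqrt{yr}$.

Suppose these hold and $F>y^4r_0$. Then a flip occurs after lap $t_0+n$, so there is no alarm on laps $[t_0,t_0+n)$. We have $m/n=O(1/y)$ and $n\le M^4$. By Lemma A.9, outside an event of probability $O(y^{-1/2})$, nobody errs on laps $[t_0,t_0+m)$.

In that case the machine is simulated correctly up to flip $r+1$, so it accepted the first $r$ flips. Since $b(r)=O(\sqrt{r\Lambda})$,
$$|\theta-\hat\theta|\le\frac{b(r)+\sqrt{yr}}r=O(\sigma/y).$$
The guess $\hat\theta$, set to 0 if none is completed, is determined before the first flip and is therefore independent of $\theta$. By the density bound, the last inequality has probability $O(1/y)$. ∎

**Proof of Theorem 5.3.** Part 1 holds by construction.

*Part 2.* Let both agents repeat every lap faithfully. Let agent 1 begin every lap with $w\#$, where $|w|=O(\log M)$ and $|\hat\theta-\theta|\le M^{-2}$. No alarm occurs. Each of the following holds with probability $1-O(1/M)$:

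- The first $5M$ ticks are more than $M$ laps apart from one another and from $t_0$. For large $M$, this lets the machine finish each check.
- Tick number $5M$ occurs before lap $M^5$, since its mean lap is $6M^4$.
- Each of the first $M^5$ laps has at least $3M^5$ steps, which is enough to hold the word.
- The episode outlasts these laps, whose mean total length is $M^{16}\le H/M$.

For $n\le5M$ we have $n|\hat\theta-\theta|\le1$. Hoeffding's maximal inequality [8] gives
$$\Pr\Big[\max_{n\le2^j}|Y_n-n\theta|\ge x\Big]\le2\exp(-2x^2/2^j).$$
Group the values of $n$ by $j=\langle n\rangle$, so that $2n\ge2^j$. The test rejects within $5M$ flips with probability at most
$$\sum_{j\ge1}2\exp(-4-2\langle j\rangle)=\sum_{i\ge1}2^i\exp(-4-2i)<0.01.$$
Finally, all of the first $5M$ reward draws fail with probability at most $\exp(-5)<0.01$. The value is at least $0.98-O(1/M)\ge0.9$.

*Part 3.* Run the output policy as episode $K+1$. Let $n_k$ be the number of flips in the first $k$ episodes.

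The likelihood of the complete data depends on $\theta$ only through these flips. The posterior is therefore a Beta distribution, with some mean $\bar\theta_k$ and variance
$$\sigma_k^2=\frac{\bar\theta_k(1-\bar\theta_k)}{n_k+3}.$$
It is log-concave, and a log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [12, Lemma 5.5]. So Lemma A.10 applies to episode $k+1$, given the past, with $r_0=\Lambda/\sigma_k^2\ge n_k+3$.

Let $\Phi_k=\ln(3+\min\{n_k,M\})$, and let $F$ be the number of flips in episode $k+1$. Then
$$\Phi_{k+1}-\Phi_k\le\ln\Lambda+\ln\frac1{\bar\theta_k(1-\bar\theta_k)}+\ln\Big(1+\frac{\min\{F,M\}}{r_0}\Big).$$
If $n_k<M$, this follows from $\exp(\Phi_{k+1})\le r_0+\min\{F,M\}$. If $n_k\ge M$, the left side is zero.

By Jensen's inequality, the middle term has mean at most $\mathbb E\ln\frac1{\theta(1-\theta)}=2$. Summing over episodes gives $\mathbb E\Phi_{K+1}=O((K+1)\ln\Lambda)$.

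The last episode is rewarded within its first $\lfloor\sqrt M\rfloor$ flips with probability at most $M^{-1/2}$. Any later reward requires $\Phi_{K+1}\ge\frac12\ln M$. By Markov's inequality,
$$\mathbb E J(\hat\pi)\le M^{-1/2}+\frac{2\,\mathbb E\Phi_{K+1}}{\ln M}=O\Big((K+1)\frac{\ln\ln\ln H}{\ln H}\Big).\qquad∎$$
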